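# THE PRICE OF CONTINUOUS PARAMETER SELECTION FOR TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, what it costs to choose the weights of a transformer continuously in the target. (i) One architecture with $\widetilde O(PL)$ parameters and one continuous selector approximate every $f\in L^p$ essentially as well as the best of all transformers with $P$ nonzero parameters, depth $L$, and polynomially bounded weights and states. (ii) Hence, on an arbitrary target class, a rate exponent reached by such transformers at polylogarithmic depth is also reached under continuous selection, and at any depth at least half of the exponent survives. (iii) Both statements are optimal. They follow from a continuous realization theorem: $\widetilde O(b)$ continuously selected parameters compete with all Boolean circuits of size $b$, in $L^p$ and in the uniform norm. The proof also shows that in every $L^p$, $1\le p<\infty$, polynomial decay of entropy numbers implies the same decay of manifold widths, up to a logarithm.

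## 1 INTRODUCTION

### 1.1 Main results

A network approximation rate is often shown to be optimal through the lower bound of DeVore et al. (1989), which assumes that the parameters depend continuously on the target. For transformers, de Feo (2026, Theorem 6.1) proves optimality in this sense on Sobolev balls, where an affine selector suffices.

Much of the appeal of networks lies outside that setting. Locating an edge, finding a compositional structure, or picking a sparsity pattern involves discrete choices, and the usual proofs make them discontinuously. We ask how much approximation power survives when continuity is imposed, and answer the question for arbitrary target classes. Throughout, the sequence length $n$ and token dimension $d$ are fixed, and $\widetilde O$ hides logarithmic factors.

**Continuous realization and transfer principle.** There is a transformer with $\widetilde O(b)$ parameters, selected continuously in $f$, whose error is within a constant factor and a small tolerance of the error of the best Boolean circuit with $b$ gates (Theorem 3.2). Thus the rate of any approximation scheme, measured by the cost of evaluating its approximants in binary arithmetic, transfers to continuous selection. The scheme may choose its approximants in any way.

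**Near-best approximation.** In particular, $\widetilde O(PL)$ continuously selected parameters compete with all polynomially bounded transformers having $P$ nonzero parameters and depth $L$ (Theorem 4.1). The competitor may use input-dependent attention, and its architecture may vary with the target. For $1<p<\infty$, the error factor can be any number greater than $1$.

**Approximation rates.** A rate $P^{-\alpha}$ reached at depth $P^\theta$ yields the rate $\widetilde O(P^{-\alpha/(1+\theta)})$ under continuous selection, on any class (Theorem 5.1). As examples, we treat compositions with unknown structure and piecewise smooth maps with unknown edges (Theorems 5.2 and 5.3).

**Optimality.** No continuous method of any kind achieves Theorem 4.1 with $o(PL)$ parameters, and the exponent $\alpha/(1+\theta)$ is sharp for every $\theta\in[0,1]$. The exponents in both examples are optimal (Section 6).

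These are results about parameter counts. The selected transformers are deep and use high-precision weights, and we make no claim that the selector is efficiently computable.

### 1.2 Relation to the state of the art

**Continuous selection.** Continuous nonlinear schemes are known for particular classes, such as Besov balls (DeVore et al., 1993). For general targets, Kainen et al. (1999) show that best approximation by standard shallow networks admits no continuous selection in $L^p$, $1<p<\infty$. Theorem 4.1 gives a positive counterpart by allowing a slightly larger error and a larger architecture. Lu et al. (2021) ask whether continuous weight selection is possible for commonly encountered targets; Theorem 5.1 gives a general sufficient condition.

**Rates with and without continuity.** On Hölder balls, discontinuous selection lets very deep ReLU networks double the exponent (Yarotsky, 2018; Yarotsky & Zhevnerchuk, 2020); see Siegel et al. (2026) for transformers. We show that, for polynomially bounded models, no class has a larger gap. Network rates have been compared with bit complexity and entropy by Bölcskei et al. (2019), Petrova & Wojtaszczyk (2023), and Mao & Xu (2026). Those comparisons limit what networks can achieve and do not construct continuous selectors. Without continuity in the target, rates of the type in our examples are due to Poggio et al. (2017), Schmidt-Hieber (2020), and Petersen & Voigtlaender (2018).

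**Widths and entropy.** The closest earlier work is Cohen et al. (2022). In Hilbert spaces, they combine the Johnson–Lindenstrauss lemma with Kirszbraun's theorem to turn a net of $2^b$ points into a Lipschitz encoder and decoder with $O(b)$ parameters. We use their argument. Their decoder is an abstract extension with no bound on its evaluation cost, and their comparison in general Banach spaces loses powers of $b$. Our two main steps are a decoder realized by a transformer of nearly linear size, and a continuous encoder of nearly linear dimension for $2<p\le\infty$.

**Borrowed tools.** Applying the Mazur map around suitable centers is an idea from nearest-neighbor search (Bartal & Gottlieb, 2019). We also use greedy descent in Banach spaces (Donahue et al., 1997), shifted grids (Kolmogorov, 1957), stacks stored in real numbers (Siegelmann & Sontag, 1995), medians of shifted networks (Lu et al., 2021), and the invertible attention mixing of de Feo (2026).

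**Outline.** Section 2 fixes the models. Section 3 presents the continuous realization theorem, Sections 4 and 5 its consequences, and Section 6 the lower bounds. Appendix A lists notation and quoted results. All proofs are in Appendix B.

## 2 TRANSFORMER ARCHITECTURE

Fix $n\ge2$ and $d\ge1$, and put $D=nd$ and $\Omega=[0,1]^{d\times n}$. Let $\mathcal X_p=L^p(\Omega;\mathbb R^{d\times n})$ for $1\le p<\infty$, and $\mathcal X_\infty=C(\Omega;\mathbb R^{d\times n})$. We use the model of de Feo (2026, Definition 2.1) with unmasked attention and ReLU activation.

**Definition 2.1 (Positional transformer).** An architecture $\mathfrak a=(w,L,H,t,q)$ specifies the model width, depth, head count, head dimension, and feed-forward width. The initial state is $E_{\rm in}X+P_{\rm pos}\in\mathbb R^{w\times n}$. Each of the $L$ blocks maps a state $Z=(z_1,\dots,z_n)$ to $Z'$ by

$$u_i=z_i+W_O\Big(\sum_{j=1}^n \frac{\exp\langle W_Q^hz_i,W_K^hz_j\rangle}{\sum_{j'}\exp\langle W_Q^hz_i,W_K^hz_{j'}\rangle}\,W_V^hz_j\Big)_{h=1}^H,\qquad z_i'=u_i+W_2(W_1u_i+c_1)_++c_2 .$$

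Here $W_Q^h,W_K^h,W_V^h\in\mathbb R^{t\times w}$ and $W_1\in\mathbb R^{q\times w}$, and each block has its own parameters. A matrix in $\mathbb R^{d\times w}$ reads out the last state. The total number of parameters, zeros included, is

$$P_{\mathfrak a}=w(2d+n)+L(4Htw+2qw+q+w).$$

The map with parameter vector $\vartheta$ is denoted by $T_{\mathfrak a}(\vartheta)$.

**Definition 2.2 (Bounded transformers).** A transformer is *$B$-bounded* if its parameters, and the entries of its states and output for all $X\in\Omega$, lie in $[-B,B]$. Let $\mathcal T(P,L,B)$ be the set of all $B$-bounded transformers, of any architecture, with at most $P$ nonzero parameters and depth at most $L$.

If only the parameters are bounded by $B\ge2$, the states are automatically bounded by $(BP)^{CL}$.

**Definition 2.3 (Continuous method).** A *continuous method of size $P$* on $\mathcal U\subset\mathcal X_p$ is an architecture with $P_{\mathfrak a}\le P$ and a map $\mathsf S:\mathcal U\to\mathbb R^{P_{\mathfrak a}}$ that is continuous for $\|\cdot\|_p$. We write $T_f=T_{\mathfrak a}(\mathsf S(f))$ and

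$$\mathcal E_{P,\rm cont}(\mathcal U)_p=\inf_{\mathfrak a,\mathsf S}\ \sup_{f\in\mathcal U}\|f-T_f\|_p .$$

## 3 CONTINUOUS REALIZATION

### 3.1 The continuous realization theorem

**Definition 3.1 (Digital models).** Let $\ell\ge1$ and $b\ge D\ell$. Consider a Boolean circuit with at most $b$ gates of fan-in at most two. It reads the first $\ell$ binary digits of each entry of $X$ and returns $D$ binary fractions $y_1,\dots,y_D$ of $\ell$ digits each. Let $\mathcal C_{b,\ell}$ be the set of resulting maps $X\mapsto(2y_j-1)_{j\le D}\in\mathbb R^{d\times n}$.

These maps are constant on the dyadic cubes of side $2^{-\ell}$, which we call *cells*. The digits of the number $1$ are taken to be all ones.

The idea of the construction is as follows. We first map the target continuously to $\mathbb R^k$, with $k=\widetilde O(b)$, retaining enough information to name a good circuit. Each of $k+1$ shifted grids in $\mathbb R^k$ then names one circuit, stored in the digits of one weight. This weight passes through meaningless values near the walls of its grid, but at least one grid is always usable.

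Averaging all usable circuits would cost about $b^2$ operations. Instead, each input $X$ runs just one of them, and the averaging takes place over the input domain. For the uniform norm, we arrange that switching between circuits happens at only $k+2$ places on a line, and store a correct value at each place.

**Theorem 3.2 (Continuous realization).** *Let $1\le p\le\infty$, $b\ge D\ell$, and $0<\varepsilon\le1/2$. Put $\Gamma=\log(b/\varepsilon)$ if $p<\infty$, and $\Gamma=\ell+\log(b/\varepsilon)$ if $p=\infty$. There is a continuous method of size $Cb\,\Gamma^c$ on all of $\mathcal X_p$ such that*

$$\|f-T_f\|_p\le C_0\min_{g\in\mathcal C_{b,\ell}}\|f-g\|_p+\varepsilon\qquad\text{for every }f\in\mathcal X_p. \tag{1}$$

*The constants $c,C_0$ are absolute, and $C$ depends only on $n,d,p$. The dimensions $w,H,t,q$ depend only on $n,d$, and every $T_f$ is $2^{C\Gamma}$-bounded. If $1<p<\infty$ and $\delta>0$, then $C_0$ may be replaced by $1+\delta$, with $C$ depending also on $\delta$.*

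**Remark 3.3 (Other activations).** The selected parameters stay in a bounded set. Hence (1) also holds for any activation with $\sigma(Ku)/K\to u_+$ locally uniformly as $K\to\infty$, such as GELU, SiLU, or softplus. The size is unchanged, but the weights may be larger.

### 3.2 Dimension reduction in $L^p$

The first step of the construction does not involve networks. In this subsection, $L^p$ is taken over an arbitrary measure space.

**Theorem 3.4 (Continuous dimension reduction).** *Let $1\le p<\infty$ and $\varepsilon>0$. Let $\mathcal N\subset L^p$ have $N\ge2$ points and diameter $R$, and put $\Delta(f)=\operatorname{dist}(f,\mathcal N)$. There is a continuous $\Phi:L^p\to\mathbb R^k$ such that, for all $f,f'\in L^p$,*

$$\|\Phi(f)-\Phi(f')\|_\infty\le1\quad\Longrightarrow\quad\|f-f'\|_p\le64\big(\max\{\Delta(f),\Delta(f')\}+\varepsilon\big). \tag{2}$$

*With an absolute constant $C$, one has $k\le C\log N$ if $p\le2$, and $k\le Cp^4\log N\,\log(2+R/\varepsilon)$ if $p>2$.*

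The polynomial dependence on $p$ is what allows us to reach the uniform norm.

**Corollary 3.5 (Manifold widths and entropy).** *Let $1\le p<\infty$ and $\alpha>0$. Suppose that $\mathcal U\subset L^p$ is covered by $2^b$ balls of radius $O(b^{-\alpha})$ for every $b\ge1$. Then for every $k\ge2$ there are continuous maps $\mathsf S:L^p\to\mathbb R^k$ and $\mathsf R:\mathbb R^k\to L^p$ with*

$$\sup_{f\in\mathcal U}\|f-\mathsf R(\mathsf S(f))\|_p=O\big((k/\log k)^{-\alpha}\big).$$

## 4 NEAR-BEST APPROXIMATION

We now take transformers themselves as competitors. Let $\omega_f$ denote the modulus of continuity of $f$.

**Theorem 4.1 (Continuous near-best approximation).** *Let $P,B\ge2$, $1\le L\le P$, $0<\varepsilon\le1/2$, and $1\le p<\infty$. There is a continuous method of size*

$$C\,PL\,\log^c(BP/\varepsilon)$$

*on $\mathcal X_p$ such that every $T_f$ is $(BP/\varepsilon)^C$-bounded and*

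$$\|f-T_f\|_p\le C_0\inf_{T\in\mathcal T(P,L,B)}\|f-T\|_p+\varepsilon\qquad\text{for every }f\in\mathcal X_p. \tag{3}$$

*For $1<p<\infty$, the constant $C_0$ may be replaced by $1+\delta$ as in Theorem 3.2. For $p=\infty$, the statement holds with $C_0\,\omega_f(\varepsilon)$ added to the right side of (3).*

The selector does not depend on a target class. It therefore adapts to all classes at once.

## 5 APPROXIMATION RATES

In this section and the next, constants may also depend on the target class.

### 5.1 Arbitrary classes

**Theorem 5.1 (Transfer of rates).** *Let $1\le p\le\infty$, and let $\mathcal U\subset\mathcal X_p$ be any set. If $p=\infty$, assume that it is bounded in some Hölder space. Suppose that, for some $\alpha>0$, $\theta\in[0,1]$, and $a\ge1$,*

$$\sup_{f\in\mathcal U}\ \inf_{T\in\mathcal T(P,L_P,B_P)}\|f-T\|_p=O(P^{-\alpha}),$$

*where $L_P\le P$, $L_P=O(P^\theta\log^aP)$, and $\log B_P=O(\log^aP)$. Then*

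$$\mathcal E_{P,\rm cont}(\mathcal U)_p=\widetilde O\big(P^{-\alpha/(1+\theta)}\big).$$

The case $\theta=0$ covers every rate obtained with polynomially bounded weights at polylogarithmic depth. Since $L\le P_{\mathfrak a}$ for every architecture, the case $\theta=1$ places no restriction on depth.

### 5.2 Compositional and piecewise smooth targets

Fix integers $s,r,J\ge1$ and $1\le m\le D$, and write $\xi=\operatorname{vec}X$.

Let $\mathcal U_{\rm comp}$ consist of the maps each of whose entries is obtained from $\xi_1,\dots,\xi_D$ by at most $J$ applications of functions $\phi:[0,1]^m\to[0,1]$ with $\|\phi\|_{C^s}\le1$. Both the functions and their wiring vary with the target, and the target does not determine them.

**Theorem 5.2 (Compositional rate).** *For $1\le p\le\infty$, $\ \mathcal E_{P,\rm cont}(\mathcal U_{\rm comp})_p=\widetilde O(P^{-s/m})$.*

Let $\mathcal U_{\rm edge}$ consist of the maps each of whose entries has the form

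$$\phi_0(\xi)+\phi_1(\xi)\,\mathbf 1\{\xi_D\le\gamma(\xi_1,\dots,\xi_{D-1})\},\qquad\|\phi_0\|_{C^s},\|\phi_1\|_{C^s}\le\tfrac12,\quad\|\gamma\|_{C^r}\le1.$$

**Theorem 5.3 (Piecewise smooth rate).** *For $1\le p<\infty$, $\ \mathcal E_{P,\rm cont}(\mathcal U_{\rm edge})_p=\widetilde O(P^{-\alpha_*})$, where $\alpha_*=\min\{s/D,\ r/(p(D-1))\}$.*

## 6 OPTIMALITY UNDER CONTINUOUS SELECTION

Let $\delta_K(\mathcal U)_p$ be the infimum of $\sup_{f\in\mathcal U}\|f-\mathsf R(\mathsf S(f))\|_p$ over continuous $\mathsf S:\mathcal U\to\mathbb R^K$ and arbitrary $\mathsf R:\mathbb R^K\to L^p$. Then $\delta_P\le\mathcal E_{P,\rm cont}$.

Let $\mathcal U_1$ consist of the maps with entries $f_{a,i}(X)=\phi(X_{1,i})$, where $\|\phi\|_{C^1([0,1])}\le1$.

**Theorem 6.1 (The factor $L$ is necessary).** *Let $1\le p\le\infty$. There is $C$ such that, for $C\le L\le P/C$ and $K\ge1$,*

$$\sup_{f\in\mathcal U_1}\ \inf_{T\in\mathcal T(P,L,P^C)}\|f-T\|_p\le\frac C{PL},\qquad\delta_K(\mathcal U_1)_p\ge\frac1{CK}.$$

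*Consequently, any method with $K$ continuously selected parameters that satisfies the error bound of Theorem 4.1, with $B=P^C$, $\varepsilon=1/(PL)$, and some $C_0\ge1$, has $K=\Omega(PL/C_0)$. The exponent in Theorem 5.1 cannot be improved for any $\theta\in[0,1]$.*

The upper estimate here is a version of Yarotsky's (2018) construction. We include a proof to verify the bounds on weights and states.

**Theorem 6.2 (Optimal exponents).** *In the settings of Theorems 5.2 and 5.3,*

$$\delta_P(\mathcal U_{\rm comp})_p\ge P^{-s/m}/C,\qquad\delta_P(\mathcal U_{\rm edge})_p\ge P^{-\alpha_*}/C .$$

We do not know whether Theorem 4.1 extends to competitors with unrestricted weights or to norms involving derivatives.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system (Claude, Anthropic).

## A NOTATIONS

**Conventions.** The symbol $\log$ denotes the logarithm to base $2$. Norms of matrix-valued maps are entrywise, so $\mathcal X_p$ is a scalar $L^p$ space over $\Omega\times\{1,\dots,D\}$ when $p<\infty$. The modulus $\omega_f$ uses maximum norms on inputs and outputs. The norm $\|\phi\|_{C^s}$ is the largest supremum of a partial derivative of order at most $s$.

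We put $\operatorname{sat}(x)=x_+-(x-1)_+$. The *code* of a binary string $a_1\dots a_m$ is $\sum_i(2a_i+1)4^{-i}\in[0,1)$. Distinct strings of length $m$ have codes at least $4^{-m}$ apart.

**Quoted results.**

**(F1)** *Johnson–Lindenstrauss and Kirszbraun*, as combined in Cohen et al. (2022). Let $F$ be a finite subset of a Hilbert space $\mathcal H$. There is a $1$-Lipschitz $\Pi:\mathcal H\to\mathbb R^k$, with $k\le C\log(2|F|)$, that shrinks distances within $F$ by at most a factor $2$. Passing through nearest points of $F$ gives

$$\|a-a'\|\le2\|\Pi(a)-\Pi(a')\|_2+3\operatorname{dist}(a,F)+3\operatorname{dist}(a',F)\qquad(a,a'\in\mathcal H). \tag{4}$$

**(F2)** *Schoenberg (1938).* For $1\le p\le2$, there is a map $E$ from $L^p$ to a Hilbert space with $\|E(f)-E(f')\|^2=\|f-f'\|_p^p$.

**(F3)** *Uniform smoothness* (Xu, 1991). For $p\ge2$, put $u^*=\|u\|_p^{2-p}|u|^{p-1}\operatorname{sgn}u$ and $0^*=0$. Then

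$$\|u+z\|_p^2\le\|u\|_p^2+2\langle u^*,z\rangle+(p-1)\|z\|_p^2 .$$

**(F4)** *Maurey's lemma* (Pisier, 1981; Donahue et al., 1997). Let $1<p<\infty$. A convex combination of points in an $L^p$ ball of radius $\rho$ is within $C_p\,\rho\,m^{-1+1/\min\{p,2\}}$ of an average of $m$ of those points, repetitions allowed. For $p\ge2$, one may take $C_p=2\sqrt p$.

**(F5)** *Circuit evaluation* (Pippenger, 1977). A fixed multitape Turing machine evaluates any circuit of size $b$ in $O(b\log^cb)$ steps, given its input and its $O(b\log b)$-bit description.

**(F6)** *Arithmetic* (Brent, 1976; Pippenger & Fischer, 1979). On $O(\beta)$-digit fixed-point numbers, addition, multiplication, division by a number at least $1$, and $\exp$ on $(-\infty,0]$ are computed within $2^{-\beta}$ by circuits of size $O(\beta\log^c\beta)$.

## B PROOFS

### B.1 Proofs for Section 3: Continuous realization

#### B.1.1 Dimension reduction

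In this part, all constants $C$ are absolute.

**Lemma B.1 (Averaging over fibers).** *Let $K$ be a compact subset of a normed space, and let $\phi:K\to\mathbb R^k$ be continuous. Let $O\subset K\times K$ be relatively open and contain all pairs with $\phi(v)=\phi(v')$. There is a continuous $h:\phi(K)\to\operatorname{conv}K$ such that each $h(\phi(v))$ is a convex combination of points $v'$ with $(v,v')\in O$.*

*Proof.* By compactness, there is $\zeta>0$ such that $\|\phi(v)-\phi(v')\|<\zeta$ implies $(v,v')\in O$. Choose finitely many $v_i\in K$ whose images form a $\zeta/2$-net of $\phi(K)$. Let $h(y)$ be their average with weights proportional to $(\zeta-\|y-\phi(v_i)\|)_+$. ∎

**Lemma B.2 (Convex hulls).** *Let $2\le p<\infty$, and let $\mathcal D$ be a finite symmetric set of unit vectors in $L^p$. Put $V=\operatorname{conv}\mathcal D$. There is a continuous $\Theta:V\to\mathbb R^{k_0}$, with $k_0\le Cp^4\log|\mathcal D|$, whose fibers have diameter at most $1/8$.*

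*Proof.* We repeatedly measure a residual and subtract a correction determined by the measurement. Set $\zeta=10^{-5}$, $\eta=\zeta/p$, and $I=\lceil13/\eta\rceil$.

*The measurement.* Define the homogeneous Mazur map $M:L^p\to L^2$ by $M(0)=0$ and

$$M(u)=\|u\|_p^{1-p/2}|u|^{p/2}\operatorname{sgn}u .$$

It preserves norms. By differentiation and Hölder's inequality, $u\mapsto|u|^{p/2}\operatorname{sgn}u$ is $p/2$-Lipschitz on the unit ball. In any normed space,

$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|}. \tag{5}$$

It follows that $M$ is $(p+1)$-Lipschitz.

By (F4) with $m\le Cp^3$, the set $e^{14}V$ has a net of radius $\zeta/(7(p+1))$ with at most $|\mathcal D|^{Cp^3}$ points. Apply (F1) to the image of this net under $M$, and let $\phi=\Pi\circ M$. This map has at most $Cp^3\log|\mathcal D|$ coordinates. By (4),

$$u,v\in e^{14}V,\quad\phi(u)=\phi(v)\quad\Longrightarrow\quad\|M(u)-M(v)\|_2<\zeta. \tag{6}$$

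*Descent directions.* We claim that

$$\|u\|_p,\|v\|_p\le1,\quad\|M(u)-M(v)\|_2<\zeta\quad\Longrightarrow\quad\langle u^*,v\rangle\ge\tfrac14\|u\|_p^2-50\zeta. \tag{7}$$

If $\|u\|_p<40\zeta$, then $\langle u^*,v\rangle\ge-40\zeta$ and $\frac14\|u\|_p^2\le10\zeta$, which proves (7).

Otherwise, $\|v\|_p\ge\frac{39}{40}\|u\|_p$. Let $\hat u,\hat v$ be the normalized vectors, and put $a=M(\hat u)$ and $a'=M(\hat v)$. By (5), $\|a-a'\|_2\le1/20$. The set $A=\{|a-a'|>|a|/2\}$ therefore satisfies

$$\int_A|\hat u|^p=\int_Aa^2\le\frac1{100}.$$

Outside $A$, we have $\hat v\operatorname{sgn}\hat u\ge2^{-2/p}|\hat u|\ge|\hat u|/2$. Using Hölder's inequality on $A$,

$$\langle\hat u^*,\hat v\rangle\ge\frac12\cdot\frac{99}{100}-100^{-(1-1/p)}\ge0.395 .$$

Multiplying by $\|u\|_p\|v\|_p$ proves (7).

*Iteration.* Start with $K_0=V$. Suppose that $K_i$, with $i<I$, is compact and lies in both the unit ball and $(1+\eta)^iV\subset e^{14}V$. By (6), Lemma B.1 applies to $\phi$ on $K_i$ with $O=\{\|M(u)-M(v)\|_2<\zeta\}$. Call the resulting map $h_i$. For $u_i\in K_i$, put

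$$u_{i+1}=u_i-\eta\,h_i(\phi(u_i)),$$

and let $K_{i+1}$ be the compact set of these points. Since $V$ is convex and symmetric, $K_{i+1}\subset(1+\eta)^{i+1}V$.

The conclusion of (7) is preserved under convex combinations of $v$, and $h_i$ takes values in the unit ball. Hence (F3) gives

$$\|u_{i+1}\|_p^2\le(1-\eta/2)\|u_i\|_p^2+101\,\eta\zeta .$$

In particular, $K_{i+1}$ lies in the unit ball, and the iteration continues. At the end,

$$\|u_I\|_p^2\le e^{-13/2}+202\zeta<1/256 .$$

Define $\Theta(u_0)=(\phi(u_0),\dots,\phi(u_{I-1}))$. It is continuous and has at most $Cp^4\log|\mathcal D|$ coordinates. If $\Theta(u_0)=\Theta(u_0')$, the same corrections are subtracted from both points. Thus $\|u_0-u_0'\|_p=\|u_I-u_I'\|_p\le1/8$. ∎

*Proof of Theorem 3.4.* For $p\le2$, apply (F1) to $E(\mathcal N)$, with $E$ from (F2), and put $\Phi=\sqrt k\,\varepsilon^{-p/2}\,\Pi\circ E$. Under the hypothesis of (2), inequality (4) gives

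$$\|f-f'\|_p^{p/2}\le2\varepsilon^{p/2}+3\Delta(f)^{p/2}+3\Delta(f')^{p/2}.$$

This proves (2), since $8^{2/p}\le64$.

Now let $p>2$. Take $V$, $\Theta$, and $k_0$ from Lemma B.2 for

$$\mathcal D=\{(g-g')/\|g-g'\|_p:\ g,g'\in\mathcal N,\ g\ne g'\}.$$

Put $W=\operatorname{conv}\mathcal N$ and $R_j=2^{-j}R$. Let $W_j$ be the union of the convex hulls of the subsets of $\mathcal N$ with diameter at most $R_j$. These sets are compact and decreasing, and $W_0=W$.

*Halving the fibers.* We construct continuous maps $\Phi_j:W\to\mathbb R^{jk_0}$, each obtained by appending coordinates to the previous one, such that the fibers of $\Phi_j|_{W_j}$ have diameter at most $R_j$. A constant map serves as $\Phi_0$.

Given $\Phi_j$, apply Lemma B.1 on $W_j$ with $O=\{\|v-v'\|_p<2R_j\}$, and call the resulting map $h$. Let $(v,v')\in O$, with $v\in\operatorname{conv}A$ and $v'\in\operatorname{conv}A'$ for subsets $A,A'\subset\mathcal N$ of diameter at most $R_j$. Every difference between a point of $A$ and a point of $A'$ has norm at most $4R_j$. Since $v-v'$ is a convex combination of these differences, it lies in $4R_jV$. Averaging over $v'$ yields

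$$v-h(\Phi_j(v))\in4R_jV\qquad(v\in W_j).$$

Append the coordinates

$$\Theta\Big(\frac{v-h(\Phi_j(v))}{4R_j}\Big),$$

extended from $W_j$ to $W$ by Tietze's theorem. If $\Phi_{j+1}$ agrees at two points of $W_j$, then so does $h\circ\Phi_j$, and the two points are at distance at most $4R_j/8=R_{j+1}$. This completes the induction.

Stop at $J=\lceil\log(2+R/\varepsilon)\rceil$, so that $R_J\le\varepsilon$. By compactness, after multiplying $\Phi_J$ by a large constant,

$$j\le J,\quad v,v'\in W_j,\quad\|\Phi_J(v)-\Phi_J(v')\|_\infty\le1\quad\Longrightarrow\quad\|v-v'\|_p\le2R_j. \tag{8}$$

*Arbitrary targets.* Define the continuous map

$$f\longmapsto\bar f=\frac{\sum_{g\in\mathcal N}(\Delta(f)+\varepsilon-\|f-g\|_p)_+\,g}{\sum_{g\in\mathcal N}(\Delta(f)+\varepsilon-\|f-g\|_p)_+}, \tag{9}$$

and put $\Phi(f)=\Phi_J(\bar f)$.

Let $f,f'$ satisfy the hypothesis of (2), and set $\rho=\max\{\Delta(f),\Delta(f')\}+\varepsilon$. Each of $\bar f,\bar f'$ is within $\rho$ of its target, and is an average over a set of diameter at most $2\rho$.

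If $R\le2\rho$, then $\|\bar f-\bar f'\|_p\le2\rho$. Otherwise, some $j\le J$ satisfies $2\rho\le R_j<4\rho$. Both averages then lie in $W_j$, and (8) gives $\|\bar f-\bar f'\|_p\le8\rho$. In either case, $\|f-f'\|_p\le10\rho$. The dimension is $Jk_0$, as required. ∎

#### B.1.2 Continuous labels

**Lemma B.3.** *Let $\mathcal X$ and a finite set $\mathcal N$ lie in a normed space. Let $\Phi:\mathcal X\to\mathbb R^k$ satisfy (2), with a constant $A\ge1$ in place of $64$. Assign any number $\operatorname{code}(g)\in[0,1]$ to each $g\in\mathcal N$.*

*For $0\le r\le k$, there are continuous $\psi_r,\lambda_r:\mathbb R^k\to[0,1]$ and maps $g_r:\mathbb R^k\to\mathcal N$ such that $\sum_r\psi_r=1$ and each $\psi_rg_r$ is continuous. Whenever $y=\Phi(f)$ and $\psi_r(y)>0$,*

$$\lambda_r(y)=\operatorname{code}(g_r(y)),\qquad\|f-g_r(y)\|\le3A(\Delta(f)+\varepsilon). \tag{10}$$

*Proof.* Put $m_r(y)=\min_i\operatorname{dist}\big(y_i,\mathbb Z+\frac r{k+1}\big)$ and $\zeta=\frac1{4(k+1)}$. The set $\{m_r>0\}$ is a disjoint union of open unit cubes. Each coordinate $y_i$ is at distance less than $2\zeta$ from at most one of the $k+1$ shifted lattices. Since there are only $k$ coordinates, some $r$ has $m_r(y)\ge2\zeta$.

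For each cube $Q$ meeting $\Phi(\mathcal X)$, choose $f_Q\in\Phi^{-1}(Q)$ minimizing $\Delta$ on this set up to $\varepsilon$. Label $Q$ by a point of $\mathcal N$ nearest to $f_Q$. Let $g_r(y)$ be the label of the cube of the $r$th grid containing $y$, and define it arbitrarily where there is no such label. Set

$$\psi_r=\frac{(m_r-\zeta)_+}{\sum_{r'}(m_{r'}-\zeta)_+},\qquad\lambda_r=\min\{1,m_r/\zeta\}\operatorname{code}(g_r).$$

The continuity claims hold because $g_r$ is constant on each cube, while its factors vanish on the walls. The first part of (10) is immediate.

If $\Phi(f)\in Q$, then $\Delta(f_Q)\le\Delta(f)+\varepsilon$. By (2), the label of $Q$ is within $A(\Delta(f)+2\varepsilon)+\Delta(f)+\varepsilon$ of $f$. ∎

*Proof of Corollary 3.5.* Take as $\mathcal N$ the centers of the covering balls that meet $\mathcal U$, and let $\varepsilon=b^{-\alpha}$. The diameter of $\mathcal N$ is bounded independently of $b$. Use $\mathsf S=\Phi$ from Theorem 3.4 and $\mathsf R=\sum_r\psi_rg_r$ from Lemma B.3. The dimension is $O(b\log b)$, and the error is $O(b^{-\alpha})$. ∎

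#### B.1.3 Programs inside a transformer

A *program* acts on $O(1)$ real registers, initialized with $\operatorname{vec}X$ and zeros. Each *instruction* applies a ReLU network of size $O(1)$ to the registers. The result is a matrix $Y\in[-1,1]^{d\times n}$ held in the registers. Implied constants depend only on $n,d$.

**Lemma B.4.** *A program with $m\ge1$ instructions is realized exactly by a transformer with $O(m)$ blocks and $w,H,t,q=O(1)$. Each parameter is a fixed number or a weight of an instruction. In particular, $P_{\mathfrak a}=O(m)$.*

*Proof.* We gather the input as in de Feo (2026). Store a one-hot position vector $e$ in each token, and give head $h$ the score $\ln(n+1)$ at position $h$ and $0$ elsewhere. The head returns $\frac12x_h+\frac1{2n}\sum_jx_j$. These $n$ vectors determine $X$ linearly, so $W_O$ can write $\operatorname{vec}X$ into every token.

All later blocks have $W_O=0$. The identity $z=z_+-(-z)_+$ lets a block cancel its residual connection on the registers. Each layer of an instruction therefore takes one block.

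Every token now holds $Y$. A last block extracts the column belonging to its position, by computing $\sum_j(Y_{a,j}+2e_j-1)_+-1$ for each row $a$. ∎

**Lemma B.5 (after Siegelmann & Sontag, 1995).** *There is a sequence of $O(b\log^cb)$ instructions, with weights bounded by a constant and depending only on $b,\ell,n,d$, with the following property. Given the code of a circuit description for $g\in\mathcal C_{b,\ell}$ and the code of the $D\ell$ digits of a cell, it returns the value of $g$ on that cell. Given any other two numbers in $[0,1]$, it returns some $Y\in[-1,1]^{d\times n}$. Its registers stay bounded by a constant.*

*Proof.* Replace the machine in (F5) by a machine with a fixed number of binary stacks, at a constant-factor cost in time. Make its halting state absorbing. Store its state as a one-hot vector and each stack as its code $z$.

The number $\operatorname{sat}(4z)$ indicates whether a stack is nonempty, and $\operatorname{sat}(4z-2)$ is its top digit. Pushing a digit $a$ is the map $z\mapsto(z+2a+1)/4$. Popping $a$ is the map $z\mapsto4z-2a-1$.

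There are finitely many combinations $\nu$ of the state and these flags. The indicator $e_\nu$ of each is $\operatorname{sat}$ of an affine function of the state and flags. In case $\nu$, a given register is updated by an affine map $A_\nu$. One machine step is therefore the instruction that replaces every register $z$ by

$$\max_\nu\ \min\{e_\nu,\operatorname{sat}(A_\nu z)\}.$$

This keeps all registers in $[0,1]$, even on invalid inputs.

After $O(b\log^cb)$ steps, pop the output digits and form each entry as $-1+2\sum_{i\le\ell}2^{-i}a_i$. Apply $\operatorname{sat}$ to each digit and each popped stack, so that all entries lie in $[-1,1]$. ∎

#### B.1.4 Proof of the continuous realization theorem

*Proof of Theorem 3.2.* Let $\mathcal N=\mathcal C_{b,\ell}$, so that $\log|\mathcal N|=O(b\log b)$. For each $g\in\mathcal N$, fix a circuit description and let $\operatorname{code}(g)$ be its code. Put $\Delta(f)=\min_{g\in\mathcal N}\|f-g\|_p$. It suffices to bound the error by an absolute multiple of $\Delta(f)+\varepsilon$ and then rescale $\varepsilon$.

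*Step 1: the selector.* For $p<\infty$, take $\Phi$ from Theorem 3.4.

For $p=\infty$, sample $f$ at the cell centers, and regard the result $f^\circ$ both as a step function and as a vector of length $D2^{D\ell}$. Then $\|f-f^\circ\|_\infty\le2\Delta(f)$, and $f^\circ$ is within $\Delta(f)$ of $\mathcal N$ in the maximum norm. For $\tilde p=D\ell+\log D$, the $\ell^{\tilde p}$ norm of such a vector lies between its maximum norm and twice that norm. Compose $f\mapsto f^\circ$ with the map of Theorem 3.4 for $\ell^{\tilde p}$. This gives a continuous $\Phi$ satisfying (2) in the uniform norm, with $132$ in place of $64$.

In all cases, $k\le Cb\,\Gamma^6$. Evaluate the maps of Lemma B.3 at $\Phi(f)$, and put

$$\rho=396(\Delta(f)+\varepsilon),\qquad s_r=\sum_{r'<r}\psi_{r'}\quad(0\le r\le k+1).$$

The numbers $s_r$ and $\lambda_r$ are continuous in $f$, and $\|f-g_r\|_p\le\rho$ whenever $\psi_r>0$.

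*Step 2: reading the input.* Let $\kappa>0$ be small. For each entry $x$ of $X$, start from $z_0=x$ and compute

$$a_i=\operatorname{sat}\big(1+(z_{i-1}-\tfrac12)/\kappa\big),\qquad z_i=\operatorname{sat}(2z_{i-1}-a_i),\qquad1\le i\le\ell,$$

pushing each $a_i$ onto an input stack.

Call $x$ *bad* if the fractional part of $2^{i-1}x$ lies in $(\frac12-\kappa,\frac12)$ for some $i\le\ell$. If $x$ is not bad, the $a_i$ are its digits; if also $x<1$, then $z_\ell$ is the fractional part of $2^\ell x$. The bad set has measure at most $\ell\kappa$, and it lies in

$$\bigcup_{0<j<2^\ell}(j2^{-\ell}-\kappa,\ j2^{-\ell}). \tag{11}$$

Call $X$ *good* if none of its entries is bad.

*Step 3: running one circuit.* Let $u=u(X)\in[0,1]$ be a register specified below, and let $\tau>0$ be small. With $O(k)$ instructions, compute

$$\pi=\operatorname{sat}\Big(\lambda_0+\sum_{r=1}^k(\lambda_r-\lambda_{r-1})\operatorname{sat}\big((u-s_r)/\tau\big)\Big).$$

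Apply Lemma B.5 to $\pi$ and the input stack, and call the result $Y$.

Suppose that $X$ is good and that $u$ is farther than $\tau$ from all of $s_0,\dots,s_{k+1}$. Then $s_r<u<s_{r+1}$ for exactly one $r$. For this index $\psi_r>0$, and the sum telescopes to $\pi=\lambda_r=\operatorname{code}(g_r)$. Hence

$$Y=g_r(X). \tag{12}$$

*Step 4: the error for $p<\infty$.* Let $u$ be the remainder $z_\ell$ of the entry $X_{1,1}$, and let the program return $Y$.

Define $G(X)=g_r(X)$ when the fractional part of $2^\ell X_{1,1}$ lies in $[s_r,s_{r+1})$. This fractional part is uniformly distributed on each cell, and all members of $\mathcal N$ are constant on cells. If $g_*\in\mathcal N$ is nearest to $f$, it follows that

$$\|G-g_*\|_p^p=\sum_r\psi_r\|g_r-g_*\|_p^p\le(2\rho)^p .$$

By (12), $Y=G$ outside a set of measure at most $D\ell\kappa+2(k+2)\tau$. Their entries differ by at most $2$ everywhere. Choose

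$$\kappa=\tau=\frac{(\varepsilon/2)^p}{D(D\ell+2k+4)}.$$

Then $\|Y-G\|_p\le\varepsilon$, and so $\|f-Y\|_p\le\Delta(f)+2\rho+\varepsilon\le3\rho$.

*Step 5: the error for $p=\infty$.* Let $u$ be a copy of the code of the input stack. For good $X$ in a cell $Q$, it equals a number $u_Q$. Distinct cells give numbers at least $4^{-D\ell}$ apart.

The step function $h=\sum_r\psi_rg_r$ depends continuously on $f$ and satisfies $\|f-h\|_\infty\le\rho$. Let $h_Q$ be its value on $Q$. Let $\tilde h:[0,1]\to[-1,1]^{d\times n}$ interpolate the points $(u_Q,h_Q)$ piecewise linearly, with constant extension at the ends. Each entry of $\tilde h$ is $\Lambda$-Lipschitz, where $\Lambda=2\cdot4^{D\ell}$. The matrices $v_r=\tilde h(s_r)$ depend continuously on $f$.

Append the following instructions. For $r=0,\dots,k+1$ in turn, clip each entry of $Y$ to the corresponding interval

$$\big[\,v_r-\Lambda|u-s_r|,\ \ v_r+\Lambda|u-s_r|\,\big]. \tag{13}$$

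Call the result $F(X)$; its entries remain in $[-1,1]$. Set $\tau=\varepsilon/(2\Lambda)$.

Let $X\in Q$ be good. Every interval (13) contains the corresponding entry of $h_Q=\tilde h(u)$, so no clipping increases the distance to $h_Q$. If $|u-s_r|\le\tau$ for some $r$, that clipping makes the distance at most $\varepsilon$. Otherwise (12) applies, and the distance was already at most $2\rho$. Thus

$$\|F(X)-h_Q\|_\infty\le2\rho. \tag{14}$$

It remains to treat inputs that are not good. Put $\kappa=2^{-\ell}/(2D+2)$. Let the program return the entrywise median of $F(X^0),\dots,F(X^{2D})$, where $X^j=\operatorname{sat}(X+j\kappa)$ entrywise. By (11), each entry is bad for at most one $j$. Hence at least $D+1$ of the $X^j$ are good.

The closure of the cell $Q_j$ containing $X^j$ meets the closure of the cell $Q$ containing $X$. Since $f$ is continuous and within $\rho$ of $h$, we have $\|h_{Q_j}-h_Q\|_\infty\le2\rho$. By (14), $F(X^j)$ is within $5\rho$ of $f(X)$ for every good $X^j$. The same bound holds for the median.

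*Step 6: size and continuity.* The program has $O(\ell+k+b\log^cb)$ instructions. The only weights that depend on $f$ are fixed affine functions of $\lambda_r$, $s_r$, and $v_r$. Lemma B.4 therefore gives a continuous method of the stated size.

All weights and intermediate values are bounded by a fixed power of $C\max\{k,1/\kappa,1/\tau\}$; here we use $\Lambda\le1/\tau$ when $p=\infty$. This is at most $2^{C\Gamma}$.

*Step 7: the factor $1+\delta$.* Let $1<p<\infty$, and take $\bar f$ from (9). It is a convex combination of members of $\mathcal C_{b,\ell}$ within $\Delta(f)+\varepsilon$ of $f$.

By (F4), there is a power of two $m=m(p,\delta)$ such that $\bar f$ is within $(\delta/C_0)(\Delta(f)+\varepsilon)$ of an average of $m$ such members. This average belongs to $\mathcal C_{Cb,\,\ell+\log m}$. Apply the method already constructed for this larger class to $\bar f$. The composed selector is continuous, and its error for $f$ is at most

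$$(1+\delta)(\Delta(f)+\varepsilon)+\varepsilon .$$

Rescaling $\varepsilon$ completes the proof. ∎

### B.2 Proofs for Section 4: Near-best approximation

**Lemma B.6.** *Let $T\in\mathcal T(P,L,B)$ and $\beta=\lceil CL\log(BP/\varepsilon)\rceil$, with $C$ sufficiently large. A circuit with $O(P\beta\log^c\beta)$ gates computes $T(X)$ within $\varepsilon$ from the first $\beta$ digits of the entries of $X\in\Omega$.*

*Proof.* A forward pass takes $O(n^2P)$ scalar operations. Each nonzero weight is used at most $n$ times. Each nonzero row of a query or value matrix causes $O(n^2)$ further operations, and so does the softmax of each head with a nonzero value matrix. Other heads, and hidden units without a nonzero outgoing weight, can be omitted.

Compute each softmax after subtracting its largest score. All exponentials then have nonpositive arguments, and all denominators lie in $[1,n]$.

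On states with entries in $[-B-1,B+1]$, every intermediate quantity of a block is bounded by $(BP)^{C'}$. Since softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, the block is also $(BP)^{C'}$-Lipschitz there in the maximum norm.

Round the input, the weights, and every operation to $\beta$ fractional digits. By induction, the error after $j$ blocks is at most $(BP)^{C''(j+1)}2^{-\beta}$. For our choice of $\beta$, this is below $1$ throughout, which justifies the induction, and it is below $\varepsilon$ after the readout. Apply (F6) to each operation. ∎

*Proof of Theorem 4.1.* Let $b=\lceil CP\beta\log^c\beta\rceil$, with $\beta$ as in Lemma B.6.

For $p<\infty$, take $\ell=\beta$. Dividing by $B$, clipping, and rounding gives, for every $T\in\mathcal T(P,L,B)$, a map $g\in\mathcal C_{b,\ell}$ with $\|T-Bg\|_\infty\le2\varepsilon$. Hence

$$\|f-Bg\|_p\le\|f-T\|_p+2D\varepsilon .$$

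For $p=\infty$, take $\ell=\lceil\log(4B/\varepsilon)\rceil$. Evaluate $T$ at the lower corner of each cell, still using $\beta$ digits internally. This gives $g\in\mathcal C_{b,\ell}$ with

$$\|f-Bg\|_\infty\le\|f-T\|_\infty+\omega_f(\varepsilon)+2\varepsilon .$$

Apply Theorem 3.2 to $f/B$ with tolerance $\varepsilon/B$, and multiply the readout by $B$. In both cases $\Gamma\le C\log(BP/\varepsilon)$, because $L\le P$. Rescaling $\varepsilon$ gives the claims. ∎

### B.3 Proofs for Section 5: Rates

*Proof of Theorem 5.1.* Apply Theorem 4.1 with $\varepsilon=P^{-A}$ and $A\ge\max\{1,\alpha\}$. If $p=\infty$, enlarge $A$ so that $\omega_f(\varepsilon)=O(P^{-\alpha})$ uniformly on $\mathcal U$. The resulting method has size $\widetilde O(P^{1+\theta})$ and error $O(P^{-\alpha})$. Expressing the error in terms of the size proves the claim. ∎

*Proof of Theorems 5.2 and 5.3.* Let $\|\phi\|_{C^s([0,1]^m)}\le1$. Tabulate its Taylor polynomials of degree $s-1$ on a dyadic grid of mesh comparable to $\varepsilon^{1/s}$, rounding coefficients to $O(\log(1/\varepsilon))$ digits. A table lookup and a polynomial evaluation compute $\phi$ within $\varepsilon$, using $\widetilde O(\varepsilon^{-m/s})$ gates.

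For $\mathcal U_{\rm comp}$, compose these circuits and clip intermediate values to $[0,1]$. Each constituent is Lipschitz and there are at most $DJ$ of them, so the uniform error is $O(\varepsilon)$.

For $\mathcal U_{\rm edge}$, compute $\phi_0,\phi_1$ within $\varepsilon$, and $\gamma,\xi_D$ within $\varepsilon^p$. The indicator is then wrong on a set of measure $O(\varepsilon^p)$. The $L^p$ error is $O(\varepsilon)$, and the number of gates is

$$\widetilde O\big(\varepsilon^{-D/s}+\varepsilon^{-p(D-1)/r}\big).$$

In both cases $\ell=O(\log(1/\varepsilon))$ suffices. Apply Theorem 3.2. ∎

### B.4 Proofs for Section 6: Optimality under continuous selection

#### B.4.1 Lower bounds

We use the antipodal argument of DeVore et al. (1989).

**Lemma B.7.** *For integers $m,s,K\ge1$, there is an odd continuous map $z\mapsto\phi_z$ from the sphere $S^K$ to $C^s([0,1]^m)$ such that $\|\phi_z\|_{C^s}\le1/2$ and $\|\phi_z\|_{L^1}\ge K^{-s/m}/C$.*

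*Proof.* Divide $[0,1]^m$ into $\mu^m$ equal cubes, where $\mu=\lceil(2K)^{1/m}\rceil$. Let $\chi_j$ be a fixed smooth bump rescaled to the $j$th cube.

For $z\in S^K$, let $Q_z$ be the polynomial of degree at most $K$ with coefficient vector $z$. At most $K$ of the values $Q_z(1),\dots,Q_z(\mu^m)$ vanish. By compactness, there is $\zeta>0$ such that, for every $z$, at least $\mu^m-K\ge\mu^m/2$ of these values have modulus at least $\zeta$.

Let $a_j(z)$ be $Q_z(j)/\zeta$ clipped to $[-1,1]$. A sufficiently small constant multiple of $\mu^{-s}\sum_ja_j(z)\chi_j$ has the required properties. ∎

*Proof of Theorem 6.2 and of the lower estimate in Theorem 6.1.* Let $z\mapsto f_z\in\mathcal U$ be continuous on $S^K$, and let $\mathsf S:\mathcal U\to\mathbb R^K$ be continuous. By the Borsuk–Ulam theorem, $\mathsf S(f_z)=\mathsf S(f_{-z})$ for some $z$. Therefore

$$\delta_K(\mathcal U)_p\ge\tfrac12\min_z\|f_z-f_{-z}\|_p .$$

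We apply this to four families given by Lemma B.7.

- For $\mathcal U_1$, take $\phi=\phi_z$ with $m=s=1$. The bound is $1/(CK)$.
- For $\mathcal U_{\rm comp}$, let every entry be $\frac12+\phi_z(\xi_1,\dots,\xi_m)$. The bound is $K^{-s/m}/C$.
- For $\mathcal U_{\rm edge}$, take $\phi_1=0$ and $\phi_0=\phi_z$ in $D$ variables. The bound is $K^{-s/D}/C$.
- Again for $\mathcal U_{\rm edge}$, take $\phi_0=0$, $\phi_1=\frac12$, and $\gamma=\frac12+\phi_z$, with smoothness $r$ in $D-1$ variables. Antipodal targets differ by $\frac12$ on a set of measure $2\|\phi_z\|_{L^1}$. The bound is $K^{-r/(p(D-1))}/C$. ∎

#### B.4.2 The upper estimate in Theorem 6.1

*Proof.* Let $J=\lfloor P/C'\rfloor$, $I=\lfloor L/C'\rfloor$, and $h=1/(IJ)$, where $C'$ is a large constant. Starting from $y_0=\phi(0)$, obtain $y_\nu=y_{\nu-1}\pm h$ by stepping toward $\phi(\nu h)$. Since $\phi$ is $1$-Lipschitz, induction gives $|y_\nu-\phi(\nu h)|\le h$.

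Each token works on its own first coordinate $x$, without attention. Put $\chi(y)=\operatorname{sat}(1+4y/h)$. Suppose first that $x$ avoids the intervals $(\nu h-h/4,\nu h)$ for $0<\nu<IJ$, and let $j=\min\{\lfloor Jx\rfloor,J-1\}$.

Affine combinations of the ramps $\chi(x-j'/J)$, $0<j'<J$, return three numbers: $j/J$, the value $y_{jI}$, and the code of the next $I-1$ step signs. With feed-forward width $q$ comparable to $P/L$, the residual connections accumulate these sums in $O(J/q+1)$ blocks.

For $i=1,\dots,I-1$, pop the next digit $a\in\{0,1\}$ from this code and add

$$h\,(2\min\{a,\chi_i\}-\chi_i),\qquad\chi_i=\chi(x-j/J-ih),$$

to the register initialized with $y_{jI}$. After $O(I)$ blocks, this register holds $y_\nu$ for $\nu=\min\{\lfloor x/h\rfloor,IJ-1\}$. This value is within $2h$ of $\phi(x)$.

For arbitrary $x$, at most one of the points $x$, $\operatorname{sat}(x+h/4)$, $\operatorname{sat}(x+h/2)$ lies in an excluded interval. The median of the three results is therefore within $3h$ of $\phi(x)$.

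The model width is constant. With $\operatorname{sat}$ applied to the stack at every step, all weights and states are bounded by a fixed power of $P$. For suitable constants, the depth is at most $L$ and the parameter count is at most $P$. This proves the upper estimate.

A method as in Theorem 6.1 thus has error $O(C_0/(PL))$ on $\mathcal U_1$, since $\omega_f(\varepsilon)\le\varepsilon$ there. The lower estimate forces $K=\Omega(PL/C_0)$. Finally, taking $L$ comparable to $P^\theta$ shows that $\mathcal U_1$ satisfies the hypothesis of Theorem 5.1 with $\alpha=1+\theta$, while no continuous method has an exponent above $1=\alpha/(1+\theta)$. ∎
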